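# Majority Votes of Projections: A Threshold at Half the Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several projections of $\mathbb R^d$ to $t<d$ dimensions can decide by majority vote which of two points is closer to a query. We ask how many projections are needed to resolve every distance ratio of at least $1+\gamma$ when the projections may be designed. For $t\ge d/2$, an explicit family of at most $\pi/(2\gamma)+3$ projections suffices, and at $t=d/2$ the constant $\pi/2$ is asymptotically optimal. For every $t<d/2$, the optimal number grows like $\gamma^{-2+\Theta(1/d)}$ as $\gamma\to0$. Losing a single dimension at $d/2$ therefore almost squares the number of voters.

## 1 INTRODUCTION

A linear map that lowers the dimension has a kernel, so it must get some distance comparisons wrong. Zouzias and Vlachos [13] showed that a majority of such maps can nevertheless answer all well-separated comparisons. Their voters are independent random-sign matrices with $t=\Omega(1/\gamma^2)$ rows, and $O(d\log(d/\gamma)/(\gamma^2t))$ of them suffice for separation $1+\gamma$.

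A quadratic dependence on $1/\gamma$ is expected when errors are independent. Designed voters, however, could compensate for one another's mistakes. How much of the space must each voter see before this helps substantially? We show that the answer is exactly one half. From $t=d/2$ onward, the dependence on $1/\gamma$ is linear (Theorem 3.1). Below $d/2$, no choice of matrices improves the quadratic exponent by more than $8/d$ (Theorem 3.2).

## 2 RELATED WORK

Voting with projections goes back to Kleinberg [8], who showed that $\tilde O(d/\gamma^2)$ random directions answer all $(1+\gamma)$-separated comparisons. Medians of independent sketches are used to estimate lengths by Cherapanamjeri and Nelson [6] and by Zhang and Kileel [12], again with a total dimension quadratic in the inverse accuracy.

The closest work on designed families is that of Bilyk and Lacey [3], which builds on the discrepancy bounds of Beck [2] and Blümlinger [4]. They show that, up to logarithms and factors depending on $d$, it takes $\gamma^{-2+2/d}$ hyperplanes to approximate all angles within $\gamma$. Their construction gives the best earlier exponent that we know for our problem, for any $t<d$. Their lower bound does not apply here, since it concerns rank one and requires every angle to be approximated.

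Our construction uses the classical isoclinic subspaces [11], and its optimality rests on the zone theorem of Jiang and Polyanskii [7]. Our main lower bound quantifies, for committees, the principle that a distribution halved by every hyperplane through a point is angularly symmetric about that point [10]. Its pairing lemma combines positive-definiteness arguments in the style of Alexander [1] with matching inside random partitions, as used for earth mover's distance [5]. Related comparisons of transport distances appear in [9]. We know of no earlier result exhibiting a threshold in the rank of designed voters.

## 3 OUR APPROACH

A *committee* is a list $G_1,\dots,G_l$ of real $t\times d$ matrices, called *voters*. It is *$\gamma$-accurate* if, whenever $y\ne0$ and $(1+\gamma)\|x\|\le\|y\|$,
$$\|G_ix\|<\|G_iy\|\quad\text{for more than } l/2\text{ indices } i.$$
Here $x$ and $y$ are the differences between two data points and a query. This guarantee for all $x,y$ is the one obtained in the proof of the main theorem of [13]. Let $L(d,t,\gamma)$ be the smallest size of a $\gamma$-accurate committee.

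Throughout, $d\ge4$, $1\le t<d$, $0<\gamma\le1$ and $\Lambda=\ln(e/\gamma)$. The letter $C$ denotes absolute constants, which may change from line to line.

The role of $d/2$ comes from Pythagoras' theorem: the projections onto a subspace and onto its orthogonal complement are never both wrong. Such a pair can only be right or tied. Rotating it along one suitable circle of subspaces turns out to break all ties.

**Theorem 3.1.** *If $t\ge d/2$, then*
$$L(d,t,\gamma)\le\frac{\pi}{2\gamma}+3.$$
*For every $t<d$ we have $L(d,t,\gamma)\ge 1/(2\sqrt d\,\gamma\Lambda)$, and for $t\le d-3$,*
$$L(d,t,\gamma)\ge\frac\pi2\left(\frac1\gamma\sqrt{\frac{d-t-2}{t}}-1\right).$$

Just below $d/2$, two voters can still be complementary on a hyperplane, and one might expect the cost to rise gradually as $t$ decreases. Our main theorem shows that it jumps.

**Theorem 3.2.** *Let $t<d/2$. Every $\gamma$-accurate committee has size*
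$$l\ \ge\ \frac{\kappa}{\Lambda}\,\gamma^{-2+\frac{2}{m+1}},\qquad m=d-t-k,\tag{1}$$
*where one may take*

1. *$k=\max\{1,\lfloor t/2\rfloor\}$ and $\kappa=d^{-Cd}$ for arbitrary voters;*
2. *$k=1$ and $\kappa=d^{-C}$ if every $G_i^TG_i$ is an orthogonal projection;*
3. *$k=t$ and $\kappa=d^{-C}$ for arbitrary voters with $t\le d/3$.*

*Conversely, $L(d,t,\gamma)\le Cd^3\Lambda\,\gamma^{-2+2/d}$.*

**Remark 1.** In all three cases $m>d/4$, and hence $m\ge2$. The exponent of $1/\gamma$ in (1) is therefore at least $4/3$ and greater than $2-8/d$. In particular, for fixed $d$ and $t$, we have $L(d,t,\gamma)=O(1/\gamma)$ if and only if $t\ge d/2$. The upper bound in Theorem 3.2 is a direct consequence of [3].

**Discussion:** The proof of (1) is given in the appendix. Once the direction of $x+y$ is fixed, each voter becomes a point on a sphere. If the committee is small and accurate, most of these points have nearly antipodal partners. Few such pairs can arise by chance, and in the remaining pairs the two voters together retain almost all of the squared length of $x+y$. This is impossible on average, because a voter of rank $t$ and norm one retains at most a fraction $t/d$ of the squared length of a random vector in expectation.

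Both theorems use the following reformulation. Put $Q_i=G_i^TG_i$ and $\psi=2\arctan\frac{\gamma}{2+\gamma}$. Then
$$\sin\psi=\frac{(1+\gamma)^2-1}{(1+\gamma)^2+1},\qquad \frac\gamma2\le\psi\le\tan\psi\le\gamma.$$

**Lemma 3.3.** *A committee is $\gamma$-accurate if and only if, for all nonzero $a,b$ with $\langle a,b\rangle\ge\|a\|\|b\|\sin\psi$, more than $l/2$ indices satisfy $\langle a,Q_ib\rangle>0$.*

*Proof.* Set $a=y-x$ and $b=y+x$. Then $\langle a,Q_ib\rangle=\|G_iy\|^2-\|G_ix\|^2$, and the condition $(1+\gamma)\|x\|\le\|y\|$ becomes
$$\langle a,b\rangle\ge\tfrac12(\|a\|^2+\|b\|^2)\sin\psi.$$
This implies the angle condition, and is equivalent to it when $\|a\|=\|b\|$. Rescaling $a$ or $b$ by a positive number changes no vote. □

## 4 THE CIRCLE COMMITTEE

This section proves Theorem 3.1.

**Building the committee:** Append a zero coordinate if $d$ is odd, and split each vector into halves, $x=(x',x'')$. Let $l$ be the smallest odd integer greater than $\pi/(2\psi)$, and define
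$$G_jx=\cos\frac{\pi j}{l}\,x'+\sin\frac{\pi j}{l}\,x'',\qquad j=1,\dots,l.$$
These maps have $\lceil d/2\rceil\le t$ rows, and zero rows may be added. The inequality $\arctan u\ge u/\sqrt{1+u^2}$ gives $1/\arctan u\le 1/u+u/2$. With $u=\gamma/(2+\gamma)\le1/3$, we get $\pi/(2\psi)<\pi/(2\gamma)+1$. Hence $l\le\pi/(2\gamma)+3$.

**Answering comparisons:** Let $A(x',x'')=(x',-x'')$ and $B(x',x'')=(x'',x')$. Then
$$2Q_j=I+\cos(2\pi j/l)A+\sin(2\pi j/l)B.$$
The matrix $A\cos\phi+B\sin\phi$ is orthogonal for every $\phi$. So for unit vectors $a,b$ there are $R\in[0,1]$ and $\phi_0$ such that
$$2\langle a,Q_jb\rangle=\langle a,b\rangle+R\cos(2\pi j/l-\phi_0).$$
If $\langle a,b\rangle\ge\sin\psi$, voter $j$ can fail only when $2\pi j/l$ lies in a fixed closed arc of length $\pi-2\psi$. An arc containing $(l+1)/2$ of these angles has length at least $\pi-\pi/l>\pi-2\psi$. The committee is therefore $\gamma$-accurate.

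**Fixing one direction:** Now consider any $\gamma$-accurate committee, with any $t<d$. Deleting zero matrices and rescaling voters preserves accuracy, so assume that each $Q_i$ has operator norm one. Let $E_i$ be a $t$-dimensional subspace containing the range of $Q_i$.

Choose $b$ uniformly from the unit sphere and put $q_i=\langle b,Q_ib\rangle$. Almost surely $q_i>0$ and $b\notin E_i$. There are then a unique unit vector $w_i\perp b$ and a unique $c_i>0$ with
$$w_i+c_ib=\frac{c_i}{q_i}\,Q_ib\in E_i.\tag{2}$$
The number $c_i$ is the cotangent of the angle between $b$ and $Q_ib$. Consequently,
$$q_i\le c_i\le\frac{\operatorname{dist}(b,E_i^\perp)}{\operatorname{dist}(b,E_i)},\qquad \mathbb E c_i^2\le\frac{t}{d-t-2}\quad\text{if }t\le d-3.\tag{3}$$
The last bound is the mean of a ratio of independent chi-squared variables. Applying Lemma 3.3 to $a=z+hb$ gives
$$\#\{i:\langle z,w_i\rangle+hc_i>0\}>l/2\qquad(z\perp b,\ h>0,\ h\ge\gamma\|z\|).\tag{4}$$

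We will also use a *density bound*. If $\xi$ is uniform in a Euclidean unit ball of dimension $N\le d$, each of its $n$-dimensional marginals has density at most $\operatorname{vol}(B^{N-n})/\operatorname{vol}(B^N)\le d^{n/2}$. For $N=d$ we may take $b=\xi/\|\xi\|$, so that $|\langle b,e\rangle|\ge|\langle\xi,e\rangle|$ for all $e$. Thus, for orthonormal $e_1,\dots,e_n$,
$$\mathbb P\big(|\langle b,e_j\rangle|\le r_j\text{ for all }j\big)\le\prod_j\min\{1,2\sqrt d\,r_j\}.\tag{5}$$

**Optimality:** For a unit vector $z\perp b$, apply (4) to $z$ and $-z$ with $h=\gamma$. The two majorities intersect, so the zones $\{z:|\langle z,w_i\rangle|\le\gamma c_i\}$ cover the unit sphere of $b^\perp$. Zones covering a unit sphere have total angular width at least $\pi$ [7, Theorem 1]. Hence
$$\sum_i\arcsin\min\{1,\gamma c_i\}\ge\pi/2.\tag{6}$$
By (3), $c_i\le1/|\langle b,e\rangle|$ for a unit vector $e\perp E_i$. The density bound gives $\mathbb E\min\{1,\gamma c_i\}\le2\sqrt d\,\gamma\Lambda$. Since $\arcsin u\le\pi u/2$, the first lower bound follows from (6).

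If $t\le d-3$, put $v=\gamma\sqrt{t/(d-t-2)}$. Using $\arcsin u\le u+u^2$ and (3), the expectation of (6) gives $l(v+v^2)\ge\pi/2$. Therefore $l\ge\frac\pi2(1/v-1)$. □

## 5 COMPARISON OF THE BOUNDS

Table 1 evaluates the two theorems for $d=100$. Going from one row per voter to 49 changes the exponent by less than $0.06$, and the fiftieth row lowers it to 1.

| Rows $t$ | 1 | 10 | 30 | 49 | 50 to 99 |
|---|---|---|---|---|---|
| Lower bound | 1.979 | 1.976 | 1.964 | 1.928 | 1 |
| Upper bound | 1.98 | 1.98 | 1.98 | 1.98 | 1 |

**Table 1:** Exponent of $1/\gamma$ in $L(100,t,\gamma)$ as $\gamma\to0$.

At the threshold, the bounds are also close for moderate $\gamma$. For example, Section 4 gives $153\le L(100,50,0.01)\le159$.

## 6 CONCLUSION

The number of projections needed for majority voting is $O(1/\gamma)$ exactly when each projection keeps at least half of the dimensions. Otherwise it is almost quadratic in $1/\gamma$. This cost comes from letting each voter report a single bit, since adding squared lengths over $\lceil d/t\rceil$ coordinate blocks would be exact. We leave open the precise $\Theta(1/d)$ term in the exponent, and whether $\kappa$ can be inverse polynomial in $d$ for arbitrary voters just below the threshold.

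## APPENDIX: PROOF OF THEOREM 3.2

Fix a $\gamma$-accurate committee with $t<d/2$, normalized as in Section 4. Since $d\ge4$, we have $d-t\ge3$. Given $b$, let $z$ be uniform in the unit ball of $b^\perp$, and put
$$s_i=\langle z,w_i\rangle,\qquad \rho_{ij}=\langle w_i,w_j\rangle,\qquad D=\sum_i\operatorname{sgn}s_i.$$
We first show that accuracy makes the imbalance $D$ small in mean square.

**Lemma A.1.** $\ \mathbb E_b\mathbb E_zD^2\le Cd^3\gamma^2l^2\Lambda$.

*Proof.* Let $S=\{i:|s_i|\le\gamma c_i\}$. Applying (4) to $\pm z$ with $h=\gamma$ shows that each sign occurs among the $s_i$ more than $l/2-|S|$ times. Thus $|D|\le2|S|$.

Nearly identical voters tend to enter $S$ together, so we compare them with other voters. Call $j$ *transversal to $i$* if $\rho_{ij}\le1/2$ or $c_j>3\rho_{ij}c_i$. Let $J_i$ be the set of such $j$ with $|s_j|\le6\gamma(c_i+c_j)$. We claim that
$$\#\{j\in S:c_j\le c_i\}\le2|J_i|\qquad\text{if }6\gamma c_i\le1.\tag{7}$$

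The indices on the left with $\rho_{ij}\le1/2$ belong to $J_i$. To count the others, put $g_j=6\gamma c_i\rho_{ij}-2\gamma c_j$. Apply (4) with $h=2\gamma$ to the vectors $\pm z-6\gamma c_iw_i$, which have norm at most 2. Each of the inequalities $s_j>g_j$ and $-s_j>g_j$ then holds for a majority. So fewer indices satisfy neither than satisfy both:
$$\#\{j:|s_j|\le g_j\}<\#\{j:|s_j|<-g_j\}.$$
The left set contains every $j\in S$ with $c_j\le c_i$ and $\rho_{ij}>1/2$. The right set is contained in $J_i$. This proves (7).

When $6\gamma c_i>1$, the left side of (7) is at most $l(6\gamma c_i)^2$. Summing over $i\in S$, we obtain
$$|S|^2\le4\sum_{i,j}\mathbf 1_{\{i\in S,\ j\in J_i\}}+72\gamma^2l\sum_ic_i^2.\tag{8}$$

Let $j$ be transversal to $i$. Write $\rho=\rho_{ij}$ and $\Delta=\operatorname{dist}(b,E_i+E_j)$, which is almost surely positive because $2t<d$. Then
$$\sqrt{1-\rho^2}\ge\tfrac13\min\{1,(c_i+c_j)\Delta\}.\tag{9}$$
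This is clear if $|\rho|\le1/2$. Otherwise, transversality gives $c_j-\rho c_i\ge(c_i+c_j)/3$. By (2), the vector $(w_j-\rho w_i)+(c_j-\rho c_i)b$ lies in $E_i+E_j$. Since $\|w_j-\rho w_i\|=\sqrt{1-\rho^2}$, inequality (9) follows.

The density bound for $z$ and (9) now give
$$\begin{aligned}\mathbb P_z(i\in S,\ j\in J_i)&\le\min\left\{2\sqrt d\,\gamma c_i,\ \frac{24d\gamma^2c_i(c_i+c_j)}{\sqrt{1-\rho^2}}\right\}\\&\le72d\gamma^2\Big(c_i(c_i+c_j)+c_i\min\{1/\gamma,1/\Delta\}\Big).\end{aligned}$$
The final bound also holds for non-transversal pairs, where the probability is zero.

By (3), $\mathbb E\,c_i(c_i+c_j)\le d$. Choose orthonormal $e_1,e_2,e_3\in E_i^\perp$ with $e_1\perp E_j$. Write $b=\xi/\|\xi\|$ as in Section 4 and $\xi_n=\langle\xi,e_n\rangle$. Then $\Delta\ge|\xi_1|$ and $c_i\le(\xi_2^2+\xi_3^2)^{-1/2}$, so
$$\mathbb E\,c_i\min\{1/\gamma,1/\Delta\}\le d^{3/2}\int_{-1}^1\min\Big\{\frac1\gamma,\frac1{|u|}\Big\}\,du\int_{B^2}\frac{dv}{\|v\|}=4\pi d^{3/2}\Lambda.$$
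Taking expectations in (8) completes the proof. □

A small imbalance forces most of the $w_i$ to have nearly antipodal partners.

**Lemma A.2.** *Fix $b$ and $\lambda>0$. There is a random injective partial map $\sigma$ from $\{1,\dots,l\}$ to itself such that*
$$\mathbb P(\sigma(i)=j)\le e^{-\lambda\|w_i+w_j\|},\qquad \mathbb E\,\#\{i:\sigma(i)\text{ is undefined}\}\le\pi\lambda\,\mathbb E_zD^2.$$

*Proof.* Cut $b^\perp$ into cells by independent uniform hyperplanes through the origin, whose number is Poisson with mean $\pi\lambda$. Two vectors at angle $\theta$ share a cell with probability $e^{-\lambda\theta}$. In each cell, match as many points $w_i$ as possible to points $-w_j$, in order of their indices, and set $\sigma(i)=j$. The first claim holds because an angle is at least its chord.

Let $n_+$ and $n_-$ count the two kinds of points in a cell. These are integers, so the number of unmatched $w_i$ is
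$$\tfrac12\sum_{\rm cells}|n_+-n_-|\le\tfrac12\sum_{\rm cells}(n_+-n_-)^2.$$
With $\theta_{ij}=\arccos\rho_{ij}$, the right side has expectation
$$\sum_{i,j}\big(e^{-\lambda\theta_{ij}}-e^{-\lambda(\pi-\theta_{ij})}\big)=2e^{-\pi\lambda/2}\sum_{i,j}\sinh(\lambda\arcsin\rho_{ij}).\tag{10}$$
The function $f(u)=\sinh(\lambda\arcsin u)$ solves $(1-u^2)f''-uf'=\lambda^2f$. Hence, on $[-1,1]$,
$$f(u)=\lambda\sum_{n\ge0}\frac{u^{2n+1}}{(2n+1)!}\prod_{r=1}^n\big((2r-1)^2+\lambda^2\big).$$
Each coefficient is at most the corresponding coefficient of $\arcsin u$ multiplied by
$$\lambda\prod_{r\ge1}\Big(1+\frac{\lambda^2}{(2r-1)^2}\Big)=\lambda\cosh(\pi\lambda/2).$$
Moreover, $\sum_{i,j}\rho_{ij}^{2n+1}=\|\sum_iw_i^{\otimes(2n+1)}\|^2\ge0$. Therefore (10) is at most $2\lambda\sum_{i,j}\arcsin\rho_{ij}$. This equals $\pi\lambda\,\mathbb E_zD^2$, since $\mathbb E_z[\operatorname{sgn}s_i\operatorname{sgn}s_j]=\frac2\pi\arcsin\rho_{ij}$. □

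To see what a nearly antipodal pair means, define $\alpha_{ij}=c_i/(q_i(c_i+c_j))$. By (2),
$$\alpha_{ij}q_i+\alpha_{ji}q_j=1,\qquad \|w_i+w_j\|=(c_i+c_j)\,\|b-\alpha_{ij}Q_ib-\alpha_{ji}Q_jb\|.\tag{11}$$
Take $k$ and $m$ as in Theorem 3.2, and let $\eta=1/(8d)$. Call $\alpha\ge0$ *resonant* for $Q_i$ if more than $k$ eigenvalues of $\alpha Q_i$, counted with multiplicity, lie in $[1-\eta,1+\eta]$. Without resonance, the last norm in (11) is rarely small.

**Lemma A.3.** *Let $0<\delta\le1$. Let $X_{ij}$ be the infimum of $\operatorname{dist}(b-\alpha Q_ib,E_j)$ over all $\alpha\in[0,1/\delta]$ that are not resonant for $Q_i$. Then, for every $u>0$,*
$$\mathbb E\,e^{-uX_{ij}}\le d^{Cd}\delta^{-2}u^{-m}\ln(e+u).$$

*Proof.* Let $0<r\le1$, and let $\mathcal N$ be a maximal $r$-separated set of non-resonant values in $[0,1/\delta]$. Then $|\mathcal N|\le2/(\delta r)$. Let $M_\alpha:\mathbb R^d\to E_j^\perp$ be $I-\alpha Q_i$ followed by the orthogonal projection onto $E_j^\perp$. If $X_{ij}<r$, then $\|M_\alpha b\|\le2r$ for some $\alpha\in\mathcal N$.

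The matrix $M_\alpha M_\alpha^T$ is a compression of $(I-\alpha Q_i)^2$. By Cauchy interlacing, the $n$-th smallest of the $d-t$ singular values of $M_\alpha$ is at least the $n$-th smallest of the numbers $|1-\alpha\mu|$, where $\mu$ runs over the eigenvalues of $Q_i$. By non-resonance, the largest $m$ singular values are at least $\eta$. The smallest singular value is not among these, because $k\ge1$. Applying (5) to the right singular vectors, with $T=4\sqrt d\,r$, gives
$$\mathbb P(X_{ij}<r)\le(T/\eta)^m\sum_\mu\sum_{\alpha\in\mathcal N}\min\Big\{1,\frac{T}{|1-\alpha\mu|}\Big\}.$$
If $\mu\le\delta/2$, the inner sum is at most $2T|\mathcal N|\le16\sqrt d/\delta$. If $\mu>\delta/2$, the numbers $1-\alpha\mu$ are $(\delta r/2)$-separated, so the inner sum is at most $2+(16\sqrt d/\delta)(1+\ln|\mathcal N|)$. Hence
$$\mathbb P(X_{ij}<r)\le d^{Cd}\delta^{-2}r^m\ln(e+1/r),$$
and this is trivially true for $r>1$ as well. Substitute it into $\mathbb Ee^{-uX_{ij}}=\int_0^\infty e^{-v}\,\mathbb P(X_{ij}<v/u)\,dv$, and use $\ln(e+u/v)\le\ln(e+u)+1/v$ and $m!\le d^d$. □

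Draw $b$, and then draw $\sigma$ from Lemma A.2. Call $i$ *settled* if $j=\sigma(i)$ is defined, $\alpha_{ij}$ is resonant for $Q_i$, and $\alpha_{ji}$ is resonant for $Q_j$. Let $U$ be the number of unsettled indices. The next lemma shows that resonance cannot account for all voters.

**Lemma A.4.** *For every $\lambda>0$ we have $\mathbb EU\ge pl$, where $p=(6\sqrt d)^{-d}/(6d)$ in case 1 of Theorem 3.2, and $p=1/(2d)$ in cases 2 and 3.*

*Proof.* In case 3 no value is resonant, because $Q_i$ has at most $t=k$ nonzero eigenvalues. Thus $U=l$.

Consider case 1, and let $1=\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $Q_i$. If $\alpha$ is resonant, at least $k+1$ consecutive indices $n\le t$ satisfy $|\alpha\mu_n-1|\le\eta$. Since $t\le2k+1$, the index $k+1$ is one of them:
$$|\alpha\mu_{k+1}-1|\le\eta.\tag{12}$$
Call voter $i$ *spiked* if $\mu_{k+1}<1-3\eta$. Let $N$ be the number of spiked voters, which does not depend on $b$.

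If a spiked voter is settled, then (11) and (12) give
$$q_i\le\frac1{\alpha_{i\sigma(i)}}<\frac{1-3\eta}{1-\eta}\le1-2\eta.$$
However, $q_i\ge1-2\eta$ whenever $b$ is within distance $1/(2\sqrt d)$ of a fixed top unit eigenvector of $Q_i$. This event has probability at least $p_0=(6\sqrt d)^{-d}$, because the sphere can be covered by at most $(6\sqrt d)^d$ caps of that radius. Hence
$$\mathbb EU\ge p_0N.\tag{13}$$

For a voter that is not spiked, (12) shows that every resonant value satisfies
$$\alpha\le\frac{1+\eta}{1-3\eta}\le\frac1{1-4\eta}.\tag{14}$$
If $i$ is settled and neither $i$ nor $\sigma(i)$ is spiked, then (11) and (14) give $q_i+q_{\sigma(i)}\ge1-1/(2d)$. Since $\sigma$ is injective, there are at least $l-U-2N$ such indices, and
$$2\sum_iq_i\ge\Big(1-\frac1{2d}\Big)(l-U-2N).$$
On the other hand,
$$2\,\mathbb Eq_i=\frac{2\operatorname{tr}Q_i}{d}\le\frac{2t}{d}\le1-\frac1d\le\Big(1-\frac1{2d}\Big)^2.$$
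It follows that $\mathbb EU+2N\ge l/(2d)$. Together with (13), this gives $\mathbb EU\ge p_0l/(6d)$.

In case 2 all eigenvalues are 0 or 1, so (14) holds for every voter. The same count with $N=0$ gives $\mathbb EU\ge l/(2d)$. □

*Proof of Theorem 3.2, lower bound.* We may assume $l\le\gamma^{-2}$. Take $p$ from Lemma A.4 and set
$$K=\frac dp,\qquad \delta=\frac{p^2}{256d},\qquad u=K^{C_1}\big(l\ln(el)\big)^{1/m},\qquad\lambda=\frac u\delta,$$
where $C_1$ is a large absolute constant. We bound the expected number of unsettled indices $i$ for which $j=\sigma(i)$ is defined.

First consider those with $q_i<\delta$ or $q_j<\delta$. Applying (5) to a top eigenvector gives $\mathbb P(q_i<\delta)\le2\sqrt{d\delta}=p/8$. By injectivity of $\sigma$, these indices contribute at most $pl/4$.

For the others, $q_i,q_j\ge\delta$ and one of $\alpha_{ij},\alpha_{ji}$ is not resonant. By (3) and (11), both coefficients are at most $1/\delta$, and $\|w_i+w_j\|\ge\delta\min\{X_{ij},X_{ji}\}$. By Lemmas A.2 and A.3, these indices contribute at most
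$$2\sum_{i,j}\mathbb Ee^{-uX_{ij}}\le2l^2d^{Cd}\delta^{-2}u^{-m}\ln(e+u)\le l\,C_1K^{Cd-C_1m}.$$
Here $C$ does not depend on $C_1$. Since $m>d/4$, the last expression is at most $pl/4$ once $C_1$ is large enough.

By Lemma A.4, the expected number of indices at which $\sigma$ is undefined is therefore at least $pl/2$. Lemmas A.2 and A.1 now give
$$\frac{pl}{2}\le\pi\lambda\,\mathbb E_b\mathbb E_zD^2\le K^C\big(l\ln(el)\big)^{1/m}\gamma^2l^2\Lambda.$$
As $\ln(el)\le2\Lambda$, we obtain $(l\Lambda)^{1+1/m}\ge K^{-C}\gamma^{-2}$. This is (1) with $\kappa=K^{-C}$, which has the stated form in each case.

*Upper bound.* By [3, Theorem 1.22], for $0<\varepsilon<1$ there are $l\le Cd^3\varepsilon^{-2+2/d}\ln(e/\varepsilon)$ unit vectors $v_i\in\mathbb R^d$ with the following property. For all unit $a,b$, the fraction of indices with $\operatorname{sgn}\langle v_i,a\rangle\ne\operatorname{sgn}\langle v_i,b\rangle$ is within $\varepsilon$ of $\angle(a,b)/\pi$.

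Applying this to opposite, arbitrarily small, generic perturbations of $a$ shows that at most $\varepsilon l$ of the $v_i$ are orthogonal to any given unit vector $a$. Take $\varepsilon=\psi/(4\pi)$ and $G_i=v_i^T$, padded with zero rows. If $\angle(a,b)\le\pi/2-\psi$, the fraction of indices with $\langle a,Q_ib\rangle\le0$ is at most $1/2-\psi/\pi+3\varepsilon<1/2$. By Lemma 3.3, the committee is $\gamma$-accurate. □
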